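\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\setlist[enumerate,1]{label={(\roman*)},itemsep=1pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Rn}{\R^n}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Mod}{\mathcal{S}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sym}{Sym}
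\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\LSF}{LSF}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ver}{Ver}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bfseries\large A CLASSIFICATION OF THE AFFINE FAMILIES OF DENSITIES\\ CLOSED UNDER WASSERSTEIN BARYCENTERS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We classify the geodesically convex families in the 2-Wasserstein space whose members are invertible affine images of one absolutely continuous probability measure. Nothing is assumed about the set of affine maps. Every such family is a subset with non-empty interior of an explicit model, assembled from commuting matrices, simple Jordan algebras and twisted Clifford systems, whose generator is invariant under a group determined by these data. Conversely, every model, and every relatively closed geodesically convex subset of a model, is closed under barycenters. In the Gaussian case we obtain all the connected totally geodesic submanifolds of the Bures--Wasserstein manifold.
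\end{abstract}

\section{Introduction}

Let $(\PP_2(\Rn),W_2)$ be the quadratic Wasserstein space. Following Agueh and Carlier \cite{AC}, a \emph{barycenter} of $\mu_1,\dots,\mu_N\in\PP_2(\Rn)$, with weights $\lambda_j\geq0$ of sum one, is a minimizer of
\[
\nu\longmapsto\sum_{j=1}^N\lambda_jW_2^2(\mu_j,\nu).
\]
A family is \emph{closed under barycenters} if it contains every barycenter of finitely many of its members. For $N=2$ the barycenters trace out the geodesics, so such a family is \emph{geodesically convex}: it contains all the geodesics between its members.

A basic source of explicit examples is the set of affine images of a fixed generator,
\[
\Aff(\mu_0):=\{(f_{A,m})_\#\mu_0:\ A\in\GL(\Rn),\ m\in\Rn\},\qquad f_{A,m}(x):=Ax+m.
\]
Restricting $A$ to be symmetric and positive definite gives the location-scatter family $\LSF(\mu_0)$. It was stated in \cite[Corollary 4.5]{ABCM} that $\LSF(\mu_0)$ is closed under barycenters whenever $\mu_0$ is absolutely continuous and normalized (zero mean, identity covariance). Aldrigo \cite{Al} disproved this with a planar example, and proved closure for every radially symmetric generator.

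Radial symmetry is not the only way to obtain closure. If the matrices $A$ are positive and diagonal, every generator works; this is an instance of the compatible deformations of Boissard, Le Gouic and Loubes \cite{BLL}. Thus one may impose much symmetry on the generator and none on the matrices, or the reverse. We ask what lies in between: \emph{which subsets of $\Aff(\mu_0)$ are closed under barycenters, and for which $\mu_0$?} The question is non-trivial already for Gaussians, where it asks which models for the mean and the covariance are preserved by Wasserstein averaging.

We answer it for all absolutely continuous generators, in every dimension. Write $\Sym(E)$ for the symmetric operators on a Euclidean space $E$, and $[H,K]:=HK-KH$.

\begin{definition}\label{def_block}
A \emph{block} on $E\neq\{0\}$ is a linear space $V\subseteq\Sym(E)$, together with a group $G\subseteq\GL(E)$, of one of the following two types.
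\begin{itemize}
\item[(J)] \emph{Jordan type.} The space $V$ contains $I$, has dimension greater than one, and is a simple Jordan algebra for the product $\frac12(HK+KH)$. The group $G$ is generated by the rotations $\exp[H,K]$, with $H,K\in V$.
\item[(C)] \emph{Twisted Clifford type.} We have $V=\R I+\{H_x:x\in\R^d\}$, where $d\geq2$ and $x\mapsto H_x$, $x\mapsto Z_x$ are linear maps into $\Sym(E)$ such that
\begin{equation}\label{eq_Clifford}
(H_x-2Z_x)H_x=|x|^2I,\qquad [Z_x,H_y]=0\qquad\forall x,y\in\R^d.
\end{equation}
The group $G$ is generated by the operators $H_x^{-1}H_y$, with $|x|=|y|=1$.
\end{itemize}
\end{definition}

The algebras of type (J) are classical: they are isomorphic to the Hermitian matrices over the real numbers, the complex numbers or the quaternions, or to spin factors \cite{JNW,Je}.

Let $\mu\in\PP_2(\Rn)$ have mean $\m(\mu)$ and invertible covariance $\cov(\mu)$. We denote by $\Stab(\mu)$ the group of linear maps that preserve the centered translate of $\mu$. For a linear space $W\subseteq\Sym(\Rn)\times\Rn$, let $W^+$ be the set of $w=(H,b)\in W$ with $I+H>0$, and put
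\[
\mu_w:=\big(x\mapsto x+H(x-\m(\mu))+b\big)_\#\mu,\qquad \Mod(\mu,W):=\{\mu_w:w\in W^+\}.
\]

\begin{definition}\label{def_model}
The family $\Mod(\mu,W)$ is a \emph{standard model} if there is an orthogonal decomposition $\Rn=E_0\oplus E_1\oplus\dots\oplus E_l$, with $l\geq0$ and possibly $E_0=\{0\}$, such that
\[
W=W_0\oplus(V_1\times\{0\})\oplus\dots\oplus(V_l\times\{0\}),
\]
where
\begin{enumerate}
\item $W_0\subseteq\Sym(E_0)\times\Rn$ is a linear space whose matrix components commute with each other;
\item for $i\geq1$, $(V_i,G_i)$ is a block on $E_i$ and $G_i\subseteq\Stab(\mu)$.
\end{enumerate}
Here elements of $\Sym(E_i)$ are extended to $\Rn$ by zero, and elements of $G_i$ by the identity.
\end{definition}

Our main result is the following.

\begin{theorem}\label{th_main}
\begin{enumerate}
\item Let $\mu_0\in\PP_2(\Rn)$ be absolutely continuous, and let $\F\subseteq\Aff(\mu_0)$ be non-empty and geodesically convex. Then $\F$ is contained in a standard model, and has non-empty interior in it.
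\item Every standard model, with a possibly singular generator, is geodesically convex. The model and all its relatively closed geodesically convex subsets are closed under barycenters. The barycenter of members $\mu_1,\dots,\mu_N$ is unique. It is the member with mean $\sum_j\lambda_j\m(\mu_j)$ whose covariance $S>0$ solves
\begin{equation}\label{eq_fixed}
S=\sum_{j=1}^N\lambda_j\big(S^{1/2}\cov(\mu_j)S^{1/2}\big)^{1/2}.
\end{equation}
\end{enumerate}
\end{theorem}

In (i) the family need not be closed, a manifold, or the orbit of a group, and its optimal maps are not assumed to be affine. Absolute continuity cannot be dropped there (Remark \ref{rem_singular}).

For a normalized generator and linear constraints on the scatter matrix, the classification takes a simpler form.

\begin{corollary}\label{cor_linear}
Let $\mu_0\in\PP_2(\Rn)$ be normalized and absolutely continuous, and let $L\subseteq\Sym(\Rn)$ be a linear space containing $I$. For the family $\{(f_{A,m})_\#\mu_0:A\in L,\ A>0,\ m\in\Rn\}$, the following are equivalent.
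\begin{enumerate}
\item It is geodesically convex.
\item It is closed under barycenters.
\item For some orthogonal splitting $\Rn=E_0\oplus E'$ we have $L=L_0\oplus J$, where $L_0\subseteq\Sym(E_0)$ consists of commuting matrices and $J\subseteq\Sym(E')$ is a Jordan algebra. Moreover, $\mu_0$ is invariant under $\exp[H,K]$ for all $H,K\in L$.
\end{enumerate}
\end{corollary}

For $L=\Sym(\Rn)$ and $n\geq2$, condition (iii) is radial symmetry, and for diagonal matrices it is empty. For an intermediate example, let the symmetric $p\times p$ matrices act on $X\in\R^{p\times q}$ by left multiplication. Any density that is a function of $X^tX$, with finite second moments, then generates a standard model. For $p,q\geq2$ its optimal maps do not commute, and in general it is not elliptical.

Blocks of type (C) cannot be omitted from Theorem \ref{th_main}. On $\R^4$, let
\[
H_x:=\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}\oplus\begin{pmatrix}2x_1&x_2\\x_2&-x_1/2\end{pmatrix},\qquad Z_x:=0\oplus\tfrac34x_1I,\qquad\Sigma:=\diag(1,1,1,4).
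\]
Then \eqref{eq_Clifford} holds, and $H_x\Sigma H_x=|x|^2\diag(1,1,4,1)$, so $G$ preserves the centered Gaussian with covariance $\Sigma$. Hence the centered Gaussians with covariances $T\Sigma T$, where $T=aI+H_x>0$, are closed under barycenters. The three-dimensional space $V$ is not commutative. Nor is it a Jordan algebra, since $H_{(1,0)}$ has four distinct eigenvalues.

At the two extremes of symmetry of the generator we obtain the following.

\begin{corollary}\label{cor_extremes}
\begin{enumerate}
\item Let $\mu_0\in\PP_2(\Rn)$ be absolutely continuous with $\Stab(\mu_0)$ finite, for instance the uniform measure on a cube. In any geodesically convex subset of $\Aff(\mu_0)$, all optimal maps are affine and their linear parts commute.
\item The connected totally geodesic submanifolds of the manifold of non-degenerate Gaussians on $\Rn$, with the metric $W_2$, are exactly the connected open subsets of standard models with a Gaussian generator.
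\end{enumerate}
\end{corollary}

The proof of Theorem \ref{th_main}(i) has two main steps. First, a comparison of Jacobians and covariances in complex time shows that a geodesic which stays in $\Aff(\mu_0)$ is induced by an affine map. This reduces the problem to the Bures--Wasserstein geometry of covariance matrices \cite{Ge,Ta,BJL}. Second, on a totally geodesic cone of covariance matrices, the homogeneous functions that are quadratic along geodesics form a Euclidean Jordan algebra. This abstract algebra is in general larger than the tangent space. Its Peirce decomposition produces the commutative part and the two types of blocks.

Several ingredients come from elsewhere. The closure argument uses the quadratic inequality of \cite{Al}. Jordan algebras are known to describe the models that are linear in both the covariance and its inverse \cite{Je}. The Jordan product given by the scalar product of gradients was used by Mendes and Radeschi \cite{MR} for foliations of Euclidean space. Our proof of the Jordan identity adapts Tits' passage from Lie algebras to Jordan algebras \cite{Ti}. The opposite direction, from a Jordan algebra to a geometry, is studied in \cite{CJS,Me}. For structures preserved by barycenters on the real line, see \cite{ZM}. We are not aware of an earlier classification of the present kind, even for Gaussians.

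\medskip
\textbf{Structure of the paper.} Section \ref{sec_prelim} collects the background. Section \ref{sec_models} proves Theorem \ref{th_main}(ii). Section \ref{sec_affine} reduces Theorem \ref{th_main}(i) to a problem on matrices, which is solved in Section \ref{sec_cones}. Section \ref{sec_proof} completes the proofs.

\section{Notation and preliminaries}\label{sec_prelim}

We call an affine map \emph{positive} if its linear part is symmetric and positive definite. The next lemma isolates the argument of \cite[Section 4]{Al}.

\begin{lemma}\label{lem_optimal}
Let $\nu\in\PP_2(\Rn)$ and let $\varphi_j$ be positive affine maps with $\sum_j\lambda_j\varphi_j=\mathrm{id}$. Then $\nu$ is the only barycenter of the measures $(\varphi_j)_\#\nu$. In particular, if $\varphi$ is positive affine, the only geodesic from $\nu$ to $\varphi_\#\nu$ is $((1-t)\mathrm{id}+t\varphi)_\#\nu$.
\end{lemma}

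\begin{proof}
The barycenters are the laws of $z:=\sum_j\lambda_jx_j$ under the couplings that maximize the integral of $|z|^2$; see \cite{AC} and \cite[Theorem 3]{Al}. Translating the marginals changes this integral by a constant, so we may assume $\varphi_j(x)=C_jx$. Then
\[
\sum_j\lambda_j\langle C_j^{-1}x_j,x_j\rangle-|z|^2=\sum_j\lambda_j|C_j^{-1/2}(x_j-C_jz)|^2.
\]
The integral of the first sum depends only on the marginals, and the right-hand side vanishes for the coupling $(C_1,\dots,C_N)_\#\nu$. So every maximizer satisfies $x_j=C_jz$ whenever $\lambda_j>0$, and $z$ has law $\nu$. For the last assertion, apply the case $N=2$ at each interpolant.
\end{proof}

\textbf{The Bures--Wasserstein manifold.} We refer to \cite{Ta,BJL} for the following facts. Let $\Sym^+(E)$ be the positive definite cone. We label a tangent vector $\dot S$ at $S$ by the unique $H\in\Sym(E)$ with $\dot S=HS+SH$, and set $\langle H,K\rangle_S:=\tr(HSK)$. The geodesics are the curves
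\[
t\longmapsto(I+tH)S(I+tH),\qquad I+tH>0.
\]
The equation $TST=S'$ has a unique positive definite solution $T(S,S')$, which is real-analytic in $(S,S')$. Thus any two points are joined by exactly one geodesic.

The map $A\mapsto AA^t$ is a Riemannian submersion from $\GL(E)$, with the Frobenius metric, onto $\Sym^+(E)$. The horizontal vectors at $A$ are the $HA$ with $H$ symmetric. The vertical ones are the $A\Omega$ with $\Omega$ skew-symmetric. Writing $\Ver$ for the vertical projection, O'Neill's formula \cite{ON} gives at $S=AA^t$
\begin{equation}\label{eq_ONeill}
\kappa(H,K):=\langle R(H,K)K,H\rangle_S=\tfrac34\big|\Ver([H,K]A)\big|^2.
\end{equation}
Since $[H,K]$ is skew-symmetric, $\kappa(H,K)=0$ if and only if $[H,K]=0$.

Let $\GG:=\Sym^+(\Rn)\times\Rn$, with the product metric. It is isometric to the space of non-degenerate Gaussians. We call $(\cov(\mu),\m(\mu))\in\GG$ the \emph{moments} of $\mu$. At $p=(S,m)$, the map
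\[
\exp_p(H,b)=\big((I+H)S(I+H),\,m+b\big)
\]
is an analytic diffeomorphism from $\{I+H>0\}$ onto $\GG$, with inverse $\log_p$. If $\mu$ has moments $p$, then $\mu_w$ has moments $\exp_p(w)$.

A subset of $\GG$ or of $\Sym^+(E)$ is \emph{convex} if it contains the geodesic between any two of its points. A \emph{geodesic submanifold} is an embedded submanifold $\N$, without boundary, that is closed and convex. It satisfies
\begin{equation}\label{eq_anybase}
\N=\exp_q\big((T_q\N)^+\big)\qquad\forall q\in\N.
\end{equation}
Indeed, $\log_q\N$ is contained in the connected set $(T_q\N)^+$ by convexity, and is open and closed in it. In particular $\N$ is totally geodesic.

\medskip
\textbf{Jordan algebras.} In a commutative real algebra $(\Q,\circ)$ put $L_fg:=f\circ g$ and
\[
U_{f,g}:=L_fL_g+L_gL_f-L_{f\circ g},\qquad U_f:=U_{f,f}.
\]
The algebra is \emph{Jordan} if $[L_f,L_{f^2}]=0$ for all $f$. It is \emph{Euclidean} if moreover it is finite-dimensional, has a unit $\one$, and a sum of squares vanishes only if each element does. We use the following standard properties of such algebras \cite[Chapters III--V and VIII]{FK}.
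\begin{enumerate}[label=(E\arabic*)]
\item There is a scalar product $(\cdot|\cdot)$ for which every $L_f$ is self-adjoint and primitive idempotents have norm one. Every element is a linear combination of orthogonal idempotents, and the cone of squares is self-dual.
\item For an idempotent $c$, the space $\Q$ is the orthogonal sum of the eigenspaces $\Q_1(c)$, $\Q_{1/2}(c)$, $\Q_0(c)$ of $L_c$. The first is a Euclidean Jordan algebra with unit $c$. It equals $\R c$ if $c$ is primitive.
\item $\Q$ is a direct sum of simple ideals. In a simple algebra of rank $r$, every idempotent has the form $e_1+\dots+e_k$, where $e_1,\dots,e_r$ are orthogonal primitive idempotents of sum $\one$. The spaces $\Q_{ab}:=\Q_{1/2}(e_a)\cap\Q_{1/2}(e_b)$, $a\ne b$, are non-zero. For distinct $a,b,h$, the product of non-zero elements of $\Q_{ab}$ and $\Q_{ah}$ is a non-zero element of $\Q_{bh}$.
\item A simple algebra of rank two is a spin factor: $x^2=|x|^2\one$ for $x\in\Q_{12}$, where $|x|^2:=(e_1|x^2)$. A simple algebra of rank $r\geq3$ is isomorphic to the Hermitian $r\times r$ matrices over the reals, the complex numbers, the quaternions or (for $r=3$) the octonions. The isomorphism can be chosen to send a given primitive idempotent to $\diag(1,0,\dots,0)$.
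\end{enumerate}

\section{Convexity of the standard models}\label{sec_models}

Consider any family $\Mod(\mu,W)$. We call a pair $w_0,w_1\in W^+$ \emph{good} if some positive affine map pushes $\mu_{w_0}$ to $\mu_{w_1}$ and the resulting geodesic stays in $\Mod(\mu,W)$.

\begin{lemma}\label{lem_continuation}
If all pairs in a neighborhood of $0\in W$ are good, then all pairs in $W^+$ are good. In this case the moments of $\Mod(\mu,W)$ form a geodesic submanifold $\N\subseteq\GG$, and $\Mod(\mu,W)=\Mod(\nu,T_q\N)$ for every member $\nu$ with moments $q$.
\end{lemma}

\begin{proof}
Let $p$ be the moments of $\mu$. Write the geodesic of $\GG$ from $\exp_pw_0$ to $\exp_pw_1$ as $(S_t,m_t)=\exp_pw_t$, with $w_t=(H_t,b_t)$, and put
\[
g_t:=(I+H_t)^{-1}\big((1-t)I+tT(S_0,S_1)\big)(I+H_0).
\]
The pair is good exactly when $w_t\in W$ and $g_t\in\Stab(\mu)$ for all $t\in[0,1]$. The group $\Stab(\mu)$ is closed and preserves $\cov(\mu)$. It is therefore a compact linear group, and hence the zero set of a real polynomial. Since $w_t$ and $g_t$ are real-analytic functions of $(w_0,w_1)$ on the connected set $W^+\times W^+$, both conditions extend from a neighborhood of the origin to the whole set.

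Consequently the closed submanifold $\N=\exp_p(W^+)$ is convex. Every member of the family is the image of $\nu$ under a positive affine map, so the last assertion follows from \eqref{eq_anybase}.
\end{proof}

\begin{lemma}\label{lem_local}
Let $(V,G)$ be a block. To all $T_0,T_1\in V$ close to $I$ one can associate $g\in G$, close to $I$, in such a way that:
\begin{enumerate}
\item $T_1gT_0^{-1}$ is symmetric and positive definite;
\item for each $t\in[0,1]$ we have $(1-t)T_0+tT_1g=T_tg_t$, with $T_t\in V$, $T_t>0$ and $g_t\in G$;
\item a closed subgroup of $\GL(E)$ that contains all these elements $g$ contains $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the matrices whose positivity is claimed will be symmetric and close to $I$.

\emph{Type (J).} The identity $[[H,K],M]=4(H\circ(K\circ M)-K\circ(H\circ M))$ shows that $V\oplus[V,V]$ is a Lie algebra, where $[V,V]$ is the span of the commutators. The group $G$ is the connected group with Lie algebra $[V,V]$. Elements of $V$ close to $I$ have their logarithms in $V$. By the inverse function theorem, the product of two of them is therefore of the form $\exp(M)\exp(\Omega)$, with small $M\in V$ and $\Omega\in[V,V]$.

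Accordingly, write $T_0T_1=Pg^{-1}$ with $P\in V$ and $g\in G$. Then $T:=T_1gT_0^{-1}=T_0^{-1}PT_0^{-1}$ belongs to $V$, which gives (i). The same decomposition of $((1-t)I+tT)T_0$ gives (ii). For $T_0=e^{\varepsilon H}$ and $T_1=e^{\varepsilon K}$ we have $g=\exp(-\frac{\varepsilon^2}{2}[H,K]+O(\varepsilon^3))$. Suitable powers of these elements converge to $\exp[H,K]$, which gives (iii).

\emph{Type (C).} Write $T_0=aI+H_x$ and $T_1=bI+H_y$, with $a,b$ close to $1$ and $x,y$ small. Choose an orthonormal pair in $\R^d$ whose span contains $x$ and $y$. Identify this span with $\C$, and let $H_1,H_2$ be the matrices of the two basis vectors. Polarizing \eqref{eq_Clifford} gives $H_1^{-1}H_2+H_2^{-1}H_1=0$, so $\mathcal J:=H_1^{-1}H_2$ satisfies $\mathcal J^2=-I$.

Let $\C$ act on $E$ with $i=\mathcal J$. Then $H_w=H_1w$ for $w\in\C$, and complex numbers of modulus one belong to $G$. For $(u,w)\in\C^2$ put $A(u,w):=u+H_1w$. We have
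\begin{equation}\label{eq_horizontal}
A(u,w)^tA(u',w')-A(u',w')^tA(u,w)=\im(\bar uu'+\bar ww')\,[H_1,H_2].
\end{equation}
It suffices to check this on the real basis of $\C^2$, whose images are $I,\mathcal J,H_1,H_2$. There it follows from the symmetry of $H_1\mathcal J=H_2$ and $H_2\mathcal J=-H_1$, and from
\[
\mathcal J-\mathcal J^t=[H_1^{-1},H_2]=[H_1,H_2],
\]
where the last equality uses \eqref{eq_Clifford}.

Let $g$ be the unit complex number with $(ab+\bar xy)g>0$. By \eqref{eq_horizontal}, $T_0T_1g=A(a,x)^tA(bg,yg)$ is symmetric, which gives (i). The matrix in (ii) is $A(u,w)$ for some $(u,w)$ close to $(1,0)$, and
\[
A(u,w)=\big(|u|I+H_{w\bar u/|u|}\big)\frac{u}{|u|}.
\]
Finally, $a=b=1$, $x=\varepsilon$, $y=i\varepsilon$ gives $g=e^{-i\arctan\varepsilon^2}$. These elements generate the circle $\{H_1^{-1}H_w:|w|=1\}$. As the orthonormal pair is arbitrary, (iii) follows.
\end{proof}

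\begin{proof}[Proof of Theorem \ref{th_main}(ii)]
Let $w_0,w_1\in W$ be small, and let $T_0,T_1$ be the linear parts of the corresponding affine maps. Define $g$ to be the identity on $E_0$ and the element given by Lemma \ref{lem_local} on each $E_i$. Then $g\in\Stab(\mu)$ and $T_1gT_0^{-1}$ is positive definite, so a positive affine map pushes $\mu_{w_0}$ to $\mu_{w_1}$.

Along the geodesic, the mean and the $E_0$-component of $(1-t)T_0+tT_1g$ are interpolated linearly, so they remain described by an element of $W_0$. Lemma \ref{lem_local}(ii) handles the other components. Thus the pair is good. By Lemmas \ref{lem_continuation} and \ref{lem_optimal}, the model is geodesically convex, and the moment map identifies it isometrically with a geodesic submanifold $\N$.

Let $\M\subseteq\N$ be the moments of a relatively closed geodesically convex subset, and let $p_1,\dots,p_N\in\M$. Along geodesics, $|m|^2+\tr S$ is convex and $\log\det S$ is concave. So for large $R$ the set
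\[
\mathcal C:=\{(S,m)\in\M:\ |m|^2+\tr S\leq R,\ \det S\geq1/R\}
\]
is compact, convex, and contains the $p_j$. Let $q$ minimize $\sum_j\lambda_j\,\mathrm{dist}^2(\cdot,p_j)$ on $\mathcal C$, and put $v:=\sum_j\lambda_j\log_qp_j$. The gradient at $q$ is $-2v$. Moving from $q$ towards $p_j$ gives $\langle v,\log_qp_j\rangle\leq0$, and averaging over $j$ gives $v=0$.

This says that the positive affine maps from the member with moments $q$ to the members with moments $p_j$ average to the identity. By Lemma \ref{lem_optimal}, that member is the unique barycenter. The equation $v=0$ is equivalent to \eqref{eq_fixed} together with the formula for the mean. The positive solution of \eqref{eq_fixed} is unique, by Lemma \ref{lem_optimal} applied to Gaussians.
\end{proof}

The invariance required in Definition \ref{def_model} is forced as soon as it holds for the covariance.

\begin{lemma}\label{lem_invariance}
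Suppose that all pairs in $W^+$ are good. Let $(V,G)$ be a block on a subspace of $\Rn$, with $V\times\{0\}\subseteq W$ and $g\cov(\mu)g^t=\cov(\mu)$ for all $g\in G$. Then $G\subseteq\Stab(\mu)$.
\end{lemma}

\begin{proof}
Assume $\mu$ centered. Take $T_0,T_1,g$ as in Lemma \ref{lem_local}, extended by the identity. The positive matrix $T_1gT_0^{-1}$ transforms the covariance of $(T_0)_\#\mu$ into that of $(T_1)_\#\mu$, and it is the only positive matrix that does so. As the pair is good, it pushes $(T_0)_\#\mu$ to $(T_1)_\#\mu$. Hence $g\in\Stab(\mu)$, and Lemma \ref{lem_local}(iii) applies.
\end{proof}

\section{Geodesics made of affine images}\label{sec_affine}

\begin{proposition}\label{prop_affine}
Let $\nu_0\in\PP_2(\Rn)$ be absolutely continuous, and let $(\nu_t)_{t\in[0,1]}$ be a geodesic contained in $\Aff(\nu_0)$. Then the optimal map from $\nu_0$ to $\nu_1$ is positive affine.
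\end{proposition}

\begin{proof}
Let $X$ have law $\nu_0$, and let $\nabla\phi$ be the Brenier map. Denote by $\rho_t$ the density of $\nu_t$, and put
\[
X_t:=(1-t)X+t\nabla\phi(X),\qquad p(t):=\det\cov(\nu_t).
\]
The function $p$ is a polynomial. McCann's Jacobian equation \cite[Theorem 4.4]{Mc} states that, almost surely,
\[
\rho_0(X)=\rho_t(X_t)\det\big((1-t)I+tD^2\phi(X)\big),
\]
where $D^2\phi\geq0$ is the Alexandrov Hessian.

Fix $t\in(0,1)$. Since $\nu_t$ is the image of $\nu_0$ under an affine map with Jacobian $(p(t)/p(0))^{1/2}$, the random variables $Z:=\log\rho_0(X)$ and $Z+Y$ have the same law, where
\[
Y:=\tfrac12\log\frac{p(t)}{p(0)}-\log\det\big((1-t)I+tD^2\phi(X)\big).
\]
We claim that $\EE Y=0$, even if $Z$ is not integrable. Let $\vartheta_R$ be the truncation to $[-R,R]$. The variables $Y_R:=\vartheta_R(Z+Y)-\vartheta_R(Z)$ have mean zero and converge to $Y$. They lie between $0$ and $Y$, and $Y$ is bounded above. Fatou's lemma gives $\EE Y^-\leq\EE Y^+<\infty$, and dominated convergence proves the claim.

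Let $\sigma$ be the expected counting measure of the eigenvalues of $D^2\phi(X)$. Differentiating the identity $\EE Y=0$, we obtain
\[
\frac{p'(t)}{2p(t)}=\int_{[0,\infty)}\frac{h-1}{1+t(h-1)}\,d\sigma(h),\qquad0<t<1.
\]
For complex $t$, the integrand is bounded in modulus by $1/\mathrm{dist}(t,\R\setminus(0,1))$. The right-hand side thus extends holomorphically to $(\C\setminus\R)\cup(0,1)$. It follows that all the zeros of $p$ are real.

Let $u_j,v_j\in L^2$ be the centered coordinates of $X$ and of $\nabla\phi(X)-X$. The $u_j$ are linearly independent. The Gram determinant of the vectors $zu_j+v_j$ is the polynomial $z^{2n}p(1/z)$, which has degree $2n$ and only real zeros. We show by induction on $n$ that these properties force every $v_j$ into the span of the $u_j$.

At a real zero $z_0$, the vectors $z_0u_j+v_j$ are linearly dependent. After the same change of basis in both lists, we may assume $v_1=-z_0u_1$. The Gram determinant then factors as $(z-z_0)^2\|u_1\|^2$ times the Gram determinant of the projections of $zu_j+v_j$, $j\geq2$, onto $u_1^\perp$. The inductive hypothesis applies to these projections.

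Therefore $\nabla\phi(x)=Bx+b$ for $\nu_0$-almost every $x$. Take a Lebesgue density point of the set where this holds at which $\phi$ is twice differentiable. There $B=D^2\phi$, so $B$ is symmetric and non-negative. It is invertible because $\nu_1$ is absolutely continuous.
\end{proof}

\begin{proposition}\label{prop_hull}
Let $\F$ be as in Theorem \ref{th_main}(i). Then $\F$ is a subset with non-empty interior of a family $\Mod(\mu,W)$ in which all pairs are good.
\end{proposition}

\begin{proof}
By Proposition \ref{prop_affine}, any two members of $\F$ are related by a positive affine map. Hence the moments of $\F$ form a convex set $\M\subseteq\GG$. We use the maximal dimension argument of Cheeger and Gromoll \cite{CG}.

Let $U\subseteq\M$ be a smooth embedded submanifold of $\GG$ of the largest possible dimension $k\geq0$. Fix $p\in U$ and let $W:=T_pU$. For $q\in\M$, the map
\[
(p',t)\longmapsto\exp_{p'}(t\log_{p'}q)
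\]
sends $U\times[0,1]$ into $\M$. If $\log_pq\notin W$, it is an immersion near $(p,0)$, and $\M$ contains a submanifold of dimension $k+1$. This is impossible, so $\log_p\M\subseteq W$. By dimension, $\log_pU$ is a neighborhood of $0$ in $W$.

Let $\mu\in\F$ have moments $p$. We have shown that $\F\subseteq\Mod(\mu,W)$ and that $\mu_w\in\F$ for all small $w\in W$. Small pairs are thus good, and Lemma \ref{lem_continuation} concludes the proof.
\end{proof}

\section{Totally geodesic cones of covariance matrices}\label{sec_cones}

In this section $\N\subseteq\Sym^+(E)$ is a geodesic submanifold that is invariant under multiplication by positive scalars. In particular $I\in T_S\N$ for every $S\in\N$.

\begin{theorem}\label{th_cones}
There are a point $\Sigma\in\N$ and an orthogonal decomposition $E=E_0\oplus\dots\oplus E_l$ such that
\[
T_\Sigma\N=V_0\oplus V_1\oplus\dots\oplus V_l.
\]
Here $V_0\subseteq\Sym(E_0)$ consists of commuting operators and contains the identity of $E_0$. For $i\geq1$, $(V_i,G_i)$ is a block on $E_i$, and $g\Sigma g^t=\Sigma$ for all $g\in G_i$.

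If $I\in\N$, one can take $\Sigma=I$ and all the blocks of type {\rm(J)}.
\end{theorem}

Let $\Q$ be the space of smooth functions $f$ on $\N$ that satisfy $f(aS)=af(S)$ for $a>0$ and are polynomials of degree at most two along every geodesic. Such a function is determined by its 2-jet at one point, so $\Q$ is finite-dimensional. It contains the functions
\[
f_Q(S):=\tr(QS),\qquad Q\in\Sym(E).
\]
The field $\frac12\nabla f_Q$ at $S$ is the orthogonal projection of $Q$ onto $T_S\N$. Moreover $\Hess f_Q(H,H)=2\tr(QHSH)$. For $f,g\in\Q$ we define
\[
X_f:=\tfrac12\nabla f,\qquad f\circ g:=\langle X_f,X_g\rangle.
\]
From now on $f^2$ means $f\circ f$.

\begin{lemma}\label{lem_Jordan}
$(\Q,\circ)$ is a Euclidean Jordan algebra with unit $\one=f_I$.
\end{lemma}

\begin{proof}
Identify $T\N$ with $T^*\N$, with its Poisson bracket $\{\cdot,\cdot\}$. Denote by a prime the derivative along the geodesic flow, which is a derivation of the bracket. For $f,g\in\Q$, regarded as functions on $T\N$, we have
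\[
f'''=g'''=0,\qquad\{f,g\}=0,\qquad\{f,g'\}=4f\circ g,
\]
the last identity fixing our sign convention. By the Leibniz rule,
\[
0=\{f,g\}''''=6\{f'',g''\},\qquad\{f,g'\}'''=3\{f'',g''\}.
\]
So $f\circ g$ is quadratic along geodesics. Multiplication of $S$ by $a$ multiplies $f$, $g$ and the metric by $a$, so $f\circ g$ has the required homogeneity. Thus $f\circ g\in\Q$. Homogeneity also gives $\one\circ f=f$.

Let $h:=\{f,f'\}=4f^2$. Then $h'=\{f,f''\}$ and $h''=\{f',f''\}$. The Jacobi identity gives
\[
\{f',h'\}=\{f',\{f,f''\}\}=\{f'',h\}+\{f,h''\}.
\]
Differentiating $\{f,h\}=0$ twice shows that the right-hand side equals $-2\{f',h'\}$. Hence $\{f',h'\}=0$. Now $f'$ and $h'$ are the momenta of the vector fields $\nabla f$ and $\nabla h$, so these fields commute. Since $X_f$ acts on $\Q$ as $2L_f$, this is the Jordan identity $[L_f,L_{f^2}]=0$.

Finally, if $\sum_jf_j^2=0$, then every $X_{f_j}$ vanishes, and $f_j=\one\circ f_j=0$.
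\end{proof}

For gradient fields we have $\nabla_{X_f}X_g+\nabla_{X_g}X_f=\nabla\langle X_f,X_g\rangle$. Therefore
\begin{equation}\label{eq_connection}
\nabla_{X_f}X_g+\nabla_{X_g}X_f=2X_{f\circ g},\qquad
\Hess g(X_f,X_f)=X_fX_fg-X_{f^2}g=2U_fg.
\end{equation}
For $S\in\N$, define $s=s(S)\in\Q$ by $(s|f)=f(S)$ for all $f\in\Q$. As $(s|f^2)\geq0$, the element $s$ is a square. Define a linear map $\Psi:\Q\to\Sym(E)$ by $\tr(Q\Psi(z))=(z|f_Q)$, so that $\Psi(s(S))=S$.

Write $H_f:=X_f(S)\in T_S\N$. The map $f\mapsto H_f$ is onto, because $H_{f_Q}=Q$ for $Q\in T_S\N$. Applying \eqref{eq_connection} to $g=f_Q$ yields the identity that links the abstract algebra to the matrices:
\begin{equation}\label{eq_link}
H_fSH_f=\Psi(U_fs)\qquad\forall f\in\Q.
\end{equation}
Moreover, every $g\in\Q$ agrees with its second-order Taylor polynomial in normal coordinates. Its value at $\exp_S(H_f)$ is thus $(s|g+2L_fg+U_fg)=(s|U_{\one+f}g)$. Replacing $\one+f$ by $f$, we get
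\begin{equation}\label{eq_move}
s(H_fSH_f)=U_fs\qquad\text{whenever }H_f>0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th_cones}]
\emph{Step 1: choice of the base point.} Start from any $S\in\N$. Let $c$ be the sum of the spectral idempotents of $s=s(S)$ with non-zero eigenvalue. Since $|H_{\one-c}|^2=(s|\one-c)=0$, we have $H_c=I$.

Working in $\Q_1(c)$, put $f_t:=(1-t)c+ts^{-1/2}$ for $t\in[0,1]$. For small $\varepsilon>0$ we can write $U_{f_t}s=\varepsilon s+U_{g_t}s$, with $g_t:=(f_t^2-\varepsilon c)^{1/2}$. By \eqref{eq_link}, $H_{f_t}SH_{f_t}\geq\varepsilon S$. So $H_{f_t}$ is invertible, and by continuity it is positive definite. By \eqref{eq_anybase} and \eqref{eq_move}, the point $\Sigma:=H_{f_1}SH_{f_1}$ lies in $\N$ and $s(\Sigma)=c$.

From now on $H_f:=X_f(\Sigma)$. Then $|H_f|^2=(c\circ f|f)$, so $f\mapsto H_f$ has kernel $\Q_0(c)$ and maps $\Q_1(c)\oplus\Q_{1/2}(c)$ isomorphically onto $T_\Sigma\N$. The polarized form of \eqref{eq_link} is
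\begin{equation}\label{eq_polar}
H_f\Sigma H_g+H_g\Sigma H_f=2\Psi(U_{f,g}c).
\end{equation}

\emph{Step 2: idempotents become projections.} Let $e\in\Q_1(c)$ be an idempotent, and put $P:=H_e$. Since $U_{e,c-e}c=0$, equation \eqref{eq_polar} gives
\[
P\Sigma(I-P)+(I-P)\Sigma P=0.
\]
In an orthonormal eigenbasis of $P$, with eigenvalues $h_a$, this reads $\Sigma_{ab}(h_a+h_b-2h_ah_b)=0$. The diagonal entries show that $P$ is an orthogonal projection. The other entries then show that it commutes with $\Sigma$.

Orthogonal idempotents go to projections whose sum is a projection, hence to mutually orthogonal projections. By (E1), $f\mapsto H_f$ is therefore an injective Jordan homomorphism on $\Q_1(c)$, and its image commutes with $\Sigma$.

Next let $x\in\Q_{1/2}(c)$ satisfy $e\circ x=0$. Then $U_{x,e}c=0$, so $H_x$ anticommutes with the non-negative matrix $\Sigma P$. Diagonalizing $\Sigma P$ gives $H_xP=0$. Thus
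\begin{equation}\label{eq_support}
x\in\Q_{1/2}(c),\quad e\circ x=0\quad\Longrightarrow\quad H_xH_e=H_eH_x=0.
\end{equation}

Write $c=\sum_ic^i$ according to the simple ideals $\Q^i$ of $\Q$, and ignore the ideals with $c^i=0$, on which $H_f=0$. The ranges $E^i$ of the projections $H_{c^i}$ form an orthogonal decomposition of $E$ that is preserved by $\Sigma$. By the above,
\[
T_\Sigma\N=\bigoplus_iV^i,\qquad V^i:=\{H_f:f\in\Q^i\}\subseteq\Sym(E^i),
\]
and $V^i$ contains the identity of $E^i$.

We fix one ideal and drop the index $i$, restricting all matrices to $E^i$. So in Steps 3--5, $\Q$ is simple of rank $r$ and $c=e_1+\dots+e_k$, as in (E3). We put $P_a:=H_{e_a}$ for $a\le k$.

\medskip
\emph{Step 3: either $k=1$ or $k=r$.} Suppose $1<k<r$. Choose non-zero $z\in\Q_{12}$ and $x\in\Q_{1r}$. Then $y:=x\circ z$ is a non-zero element of $\Q_{2r}$. We have $z\in\Q_1(c)$ and $x,y\in\Q_{1/2}(c)$, so $U_{x,z}c=y$ and $U_{y,c}c=y/2$. Hence \eqref{eq_polar} gives
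\[
H_x\Sigma H_z+H_z\Sigma H_x=2(H_y\Sigma+\Sigma H_y).
\]
By \eqref{eq_support}, $H_x=P_1H_xP_1$ and $H_y=P_2H_yP_2$. Multiplying by $P_2$ on both sides kills the left-hand side and leaves the right-hand side unchanged. Thus $H_y=0$, contradicting Step 1.

If $k=r=1$, then $V=\R I$. If $k=r>1$, Step 2 shows that $V$ is a block of type (J) that commutes with $\Sigma$. Its group then consists of rotations commuting with $\Sigma$, as required. It remains to treat $k=1<r$, where
\[
V=\R I\oplus\{H_x:x\in\Q_{1/2}(c)\},\qquad\tr\Sigma=(c|c)=1.
\]

\emph{Step 4: curvature when $k=1$.} Let $x,y\in\Q_{1/2}(c)$. We have $[L_x,L_y]c=0$, so the vector field $[X_x,X_y]$ annihilates every $f_Q$ at $\Sigma$, and therefore vanishes at $\Sigma$. By \eqref{eq_connection}, $\nabla_{X_x}X_y=\nabla_{X_y}X_x=X_{x\circ y}$ at that point. Since $\N$ is totally geodesic, we can compute $\kappa$ intrinsically:
\begin{align*}
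\kappa(H_x,H_y)&=\langle\nabla_{X_x}X_{y^2},X_x\rangle-X_y\langle\nabla_{X_x}X_y,X_x\rangle+\langle\nabla_{X_x}X_y,\nabla_{X_y}X_x\rangle\\
&=\big(c\,\big|\,U_xy^2-2y\circ U_xy+(x\circ y)^2\big).
\end{align*}
Suppose that $c,x,y$ lie in a subalgebra realized by complex Hermitian matrices, with
\[
c=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad x=\begin{pmatrix}0&\xi^*\\\xi&0\end{pmatrix},\qquad y=\begin{pmatrix}0&\eta^*\\\eta&0\end{pmatrix},
\]
where $\xi,\eta$ are column vectors. In this subalgebra $U_xy=xyx$, and $(c|\cdot)$ is the upper left entry. With $\zeta:=\xi^*\eta$ we find
\begin{equation}\label{eq_curvature}
\kappa(H_x,H_y)=|\zeta|^2-2\re(\zeta^2)+(\re\zeta)^2=3(\im\zeta)^2.
\end{equation}
If $\Q$ is the algebra of real symmetric matrices, \eqref{eq_curvature} and \eqref{eq_ONeill} show that $V$ is commutative.

If $r\geq3$ and $\Q$ is not of this kind, then by (E4) it contains the complex Hermitian $3\times3$ matrices, with $c=\diag(1,0,0)$. Let $A_1,B_1,A_2,B_2\in V$ correspond to the vectors $(1,0)$, $(i,0)$, $(0,1)$, $(0,i)$. By \eqref{eq_curvature} and \eqref{eq_ONeill}, matrices with different indices commute, and $[A_1+A_2,B_1-B_2]=0$. Hence
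\[
C:=[A_1,B_1]=[A_2,B_2]
\]
commutes with $A_1$, and $\tr C^2=\tr(C[A_1,B_1])=0$. As $C$ is skew-symmetric, $C=0$. This contradicts $\kappa(A_1,B_1)=3$.

By (E4), the only case left is $r=2$ with $d:=\dim\Q_{1/2}(c)\geq2$.

\medskip
\emph{Step 5: the Clifford relations.} Give $\Q_{1/2}(c)\cong\R^d$ the norm of (E4). Then $U_xc=|x|^2e_2$, so
\begin{equation}\label{eq_antipode}
H_x\Sigma H_x=|x|^2\Sigma',\qquad\Sigma':=\Psi(e_2),\qquad\tr\Sigma'=1.
\end{equation}
Fix orthonormal $x,y$. Together with $e_1,e_2$ they span a copy of the complex Hermitian $2\times2$ matrices, with $\xi=1$ and $\eta=i$. Thus $\kappa(H_x,H_y)=3$. With $A:=\Sigma^{1/2}$, formula \eqref{eq_ONeill} becomes
\[
|\Ver([H_x,H_y]A)|=2.
\]

By \eqref{eq_antipode} and its polarization, the symmetric matrices $M_x:=AH_xA$ and $M_y:=AH_yA$ anticommute and have the same square. Let $\Pi$ be the orthogonal projection onto their common range. Define $j:=M_x^{-1}M_y$ on that range, and $j:=0$ on its orthogonal complement. Then $j$ is skew-symmetric and
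\[
j^2=-\Pi,\qquad H_xAj=H_yA,\qquad H_yAj=-H_xA.
\]
The vertical vector $Aj$ therefore satisfies
\[
\langle[H_x,H_y]A,Aj\rangle=|H_yA|^2+|H_xA|^2=2,\qquad|Aj|^2=\tr(\Sigma\Pi)\leq1.
\]
Equality must hold in the Cauchy--Schwarz inequality. It follows that $\Pi=I$ and $\Ver([H_x,H_y]A)=2Aj$.

The first conclusion shows that $H_x$ and $\Sigma'$ are invertible, and that $AjA^{-1}=H_x^{-1}H_y$. The second says that $[H_x,H_y]-2H_x^{-1}H_y$ is symmetric. Taking skew-symmetric parts,
\begin{equation}\label{eq_central}
[H_x-H_x^{-1},H_y]=0.
\end{equation}
For arbitrary $x\in\R^d$, define $Z_x:=\frac12(H_x-\Sigma H_x\Sigma'^{-1})$, which is linear in $x$. By \eqref{eq_antipode}, $Z_x=\frac12(H_x-|x|^2H_x^{-1})$ for $x\neq0$. So $Z_x$ is symmetric, commutes with $H_x$, and satisfies the first relation in \eqref{eq_Clifford}. By \eqref{eq_central} it also commutes with $H_y$ for $y\perp x$. Hence $V$ is a block of type (C). Equation \eqref{eq_antipode} shows that its group preserves $\Sigma$.

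Collecting all the commutative $V^i$ into $V_0$ proves the first part of the theorem.

\medskip
\emph{Step 6: the case $I\in\N$.} Start Step 1 from $S=I$. Then $s\in\Q_1(c)$, and by \eqref{eq_link} and Step 2,
\[
I=\Psi(U_{s^{1/2}}c)=H_{s^{1/2}}\Sigma H_{s^{1/2}}=H_s\Sigma.
\]
On a summand $E^i$ with $k=1$, the matrix $H_s$ is scalar. On a summand with $k=r$, it belongs to the simple algebra $V^i$ and commutes with all its elements. Its spectral projections then cut out ideals of $V^i$, so it is again scalar. Thus $\Sigma$ is scalar on every $E^i$. Consequently $\N=\{T^2:T\in T_\Sigma\N,\ T>0\}$, and $T_I\N=T_\Sigma\N$.

For a block of type (C), \eqref{eq_antipode} now gives $H_x^2=|x|^2B$ with $B$ independent of $x$. Hence $2Z_xH_x=|x|^2(B-I)$. The operators $Z_x$ commute, because $Z_x$ is a function of $H_x$. On each of their joint eigenspaces they act by a linear form in $x$, which vanishes at some $x\neq0$ since $d\geq2$. Therefore $B=I$, and the block is a spin factor, of type (J). All the groups then consist of rotations, so the conclusion holds at the point $I$.
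\end{proof}

\section{Proof of Theorem \ref{th_main}(i) and of the corollaries}\label{sec_proof}

\begin{proof}[Proof of Theorem \ref{th_main}(i)]
By Proposition \ref{prop_hull} and Lemma \ref{lem_continuation}, $\F$ is a subset with non-empty interior of a family $\Mod$ whose moments form a geodesic submanifold $\N\subseteq\GG$. Moreover, any member of $\Mod$ can serve as base point, and all pairs are good. We show that $\Mod$ is a standard model. After a translation, we may assume that some $p=(S_0,0)$ lies in $\N$.

We first encode the mean as a covariance, and pass to a cone. For $(S,m)\in\GG$ with all $m_j>-1$, put
\[
\iota(S,m):=S\oplus\diag\big((1+m_1)^2,\dots,(1+m_n)^2,1\big)\in\Sym^+(\R^{2n+1}).
\]
The map $\iota$ sends geodesics to geodesics. Let $\widehat\N$ consist of the positive multiples of the points $\iota(q)$, for $q\in\N$ in the domain of $\iota$. This set is convex, because the geodesic between multiples of two matrices consists of multiples of points on the geodesic between them. It is also the image under $\exp_{\iota(p)}$ of the admissible part of the linear space
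\[
\R I+\{H\oplus\diag(b,0):(H,b)\in T_p\N\}.
\]
So $\widehat\N$ is a geodesic submanifold, and Theorem \ref{th_cones} applies to it.

The conclusion of that theorem is unaffected by rescaling the base point. We may thus assume that the base point is $\iota(q)$, with $q=(\Sigma,m)\in\N$. Writing $W:=T_q\N$, the tangent space of $\widehat\N$ at $\iota(q)$ is
\[
\widehat V=\R I+\Big\{H\oplus\diag\Big(\frac{b_1}{1+m_1},\dots,\frac{b_n}{1+m_n},0\Big):(H,b)\in W\Big\}=V_0\oplus\dots\oplus V_l.
\]
Each of the last $n+1$ coordinate vectors is a common eigenvector of $\widehat V$. Since $\widehat V$ contains the projections onto the $E_i$, each of these vectors lies in a single $E_i$.

A block has no common eigenvector. For type (J), the eigenvalue would be a unital homomorphism from a simple algebra of dimension greater than one to $\R$. For type (C), the eigenvalue of $H_x$ would be a linear form on $\R^d$ with no zero other than the origin.

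Hence the last $n+1$ coordinate vectors lie in $E_0$. For $i\geq1$ it follows that $E_i\subseteq\Rn$ and $V_i\times\{0\}\subseteq W$. Let $W_0$ consist of those $(H,b)\in W$ for which $H$ vanishes on $E_1\oplus\dots\oplus E_l$. The matrix components of $W_0$ commute, and
\[
W=W_0\oplus(V_1\times\{0\})\oplus\dots\oplus(V_l\times\{0\}).
\]
Let $\mu\in\Mod$ have moments $q$, so that $\Mod=\Mod(\mu,W)$. Each $G_i$ preserves $\Sigma=\cov(\mu)$, and so $G_i\subseteq\Stab(\mu)$ by Lemma \ref{lem_invariance}. Thus $\Mod$ is a standard model.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_linear}]
The family is $\Mod(\mu_0,L\times\Rn)$, and (ii) implies (i) by definition.

Assume (i). By Proposition \ref{prop_affine} all pairs are good. So $\{A^2:A\in L,\ A>0\}$ is a geodesic submanifold, and it is a cone containing $I$. Theorem \ref{th_cones} writes $L$ as the sum of a commutative part and of blocks of type (J). Lemma \ref{lem_invariance} gives the invariance of $\mu_0$. This proves (iii).

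Assume (iii). Decompose $J$ into simple ideals. Their units are mutually orthogonal projections that sum to the identity of $E'$. Moving the one-dimensional ideals into $L_0$ exhibits the family as a standard model, and Theorem \ref{th_main}(ii) gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_extremes}]
(i) The stabilizers of the members of $\Aff(\mu_0)$ are conjugate to $\Stab(\mu_0)$, hence finite. The group of a block is infinite: it contains a circle in type (C), and in type (J) it contains a one-parameter group, since a simple algebra of dimension greater than one does not consist of commuting matrices. So the model given by Theorem \ref{th_main}(i) has $l=0$. Its optimal maps have linear parts $(I+K)(I+H)^{-1}$, with $H,K$ in a commuting family.

(ii) Let $M\subseteq\GG$ be connected and totally geodesic. A convex neighborhood in $M$ is convex in $\GG$, since geodesics of $\GG$ are determined by their endpoints. By Theorem \ref{th_main}(i), it has non-empty interior in the moment set $\N$ of a standard model of Gaussians. Consider the points of $M\cap\N$ at which $M$ and $\N$ have the same tangent space. This set is non-empty, and it is closed in $M$. It is also open in $M$, since both submanifolds are totally geodesic. Hence $M$ is an open subset of $\N$. The converse follows from Theorem \ref{th_main}(ii).
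\end{proof}

\begin{remark}\label{rem_singular}
Theorem \ref{th_main}(i) fails for singular generators. Let $n\geq2$, and let $\mu_0$ be uniform on the vertices of a regular simplex centered at the origin. Let each vertex move in a small ball around its position. All the resulting measures belong to $\Aff(\mu_0)$. The optimal plans between them match corresponding vertices, so they form a geodesically convex family. This family contains the small rotations of $\mu_0$, which all have the same moments. It therefore lies in no standard model, since the members of a model are determined by their moments.
\end{remark}

\end{document}
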